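# Globally Optimal Dynamic Mechanism Design via Single-Agent Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-based methods for dynamic mechanism design (DMD) alternate between improving a mechanism and searching for profitable misreports. Their general guarantees are either local or scale with the number of histories, which is exponential in the horizon. We prove a global guarantee with polynomial dependence on the horizon. For any number of agents with independently evolving types, with or without money, polynomially many calls to an approximate single-agent planner yield a mechanism that is $\varepsilon$-incentive compatible, $\varepsilon$-individually rational, and within $\varepsilon$ of the best exactly feasible mechanism. The number of calls is logarithmic in the numbers of types and outcomes. The main step shows that any mechanism can be guarded by sequential likelihood-ratio tests so that only statistically inconspicuous deviations matter. Independence is essential: for succinctly described environments, approximate DMD is PSPACE-complete with independent types and EXP-complete with two correlated agents.

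## 1 Introduction

In dynamic mechanism design, a principal commits to a rule that turns a growing history of reports into outcomes, and agents with changing private types decide what to report. Over long horizons such a rule is too large to tabulate, so it is natural to learn it. Zhao, Greenwald, Jiang, Goktas, and Chen [23] give a general framework for doing so. An outer loop adjusts the mechanism, while an oracle searches for each agent's best misreport by solving a partially observable Markov decision process (POMDP). Under smoothness and stability assumptions, they prove convergence to an approximately stationary point of a penalty objective. Such a point need not be nearly optimal or nearly incentive compatible.

Global optimality is available through linear programming [12, 20, 22], or through a zero-sum game between the principal and a deviator [19]. These guarantees are polynomial in the size of the game tree, and hence exponential in the horizon. There is reason to suspect that a good POMDP solver would not help. Both players in the zero-sum game have private information. Succinct games of this kind are EXP-hard to approximate [6], whereas single-agent planning is in PSPACE, and the double oracle method can need exponentially many best responses [21].

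We show that DMD escapes this barrier. With polynomially many calls to a single-agent planner, we optimize the penalty objective of [23] to within $\varepsilon$ over *all* mechanisms (Theorem 4.1). We assume that types evolve independently across agents, as in [23], and that types and outcomes are finite. We need no transfers, smoothness, ergodicity, or full support. The same result holds when each planner call is replaced by one exact natural policy gradient step.

The obstacle is that a deviator can steer play into any of exponentially many unlikely histories, and the principal cannot afford to repair them one at a time. We call a deviation *covert* if its report law has bounded density relative to the truthful law. Against covert deviations, the principal faces online learning in one fixed environment, the truthful one. We then prove that any mechanism can be *guarded*, with little effect on truthful play, so that no deviation earns much more than one covert deviation that we construct (Theorem 4.2). The guard replaces suspicious reports by simulated ones. An agent has no decisions left once this happens, so building the guard is also online learning in one fixed environment.

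We then determine how far such a reduction can go. It places approximate DMD with independent types in PSPACE (Theorem 5.1). With correlated types the problem is EXP-complete (Theorem 5.2), so the reduction has no counterpart there unless PSPACE = EXP.

In summary, designing a near-optimal mechanism for independent strategic agents costs only polynomially more than planning without incentives. Three qualifications apply. Incentive compatibility is approximate, in the ex-ante sense used in [23]. The planner is applied to the principal's problem as well as the agents', which is unavoidable because DMD contains planning. Finally, our polynomial is large, and we have not optimized it. Appendix A credits the earlier ideas we use, and Appendix C contains the proofs.

## 2 Optimal Dynamic Mechanism Design

We first define the environment and then the optimization problem and its oracle.

### 2.1 Dynamic Mechanism Design Model

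**Environment.** There are $n$ agents, $T$ periods, type sets $\mathcal T_i$ of size at most $m$, and a finite outcome set $\mathcal X$, with $m,|\mathcal X|\ge2$. Period $\tau$ proceeds as follows.

1. Each agent privately observes $t_{i,\tau}\sim F_i(\cdot\mid t_i^{<\tau},x^{<\tau})$. Given the past, these draws are independent across agents.
2. Each agent privately sends a report $r_{i,\tau}\in\mathcal T_i$.
3. The mechanism draws a public outcome $x_\tau\sim M(\cdot\mid r^{\le\tau},x^{<\tau})$.

The outcome may be restricted to a nonempty set depending on $x^{<\tau}$, which accommodates budgets and supply limits. Total payoffs are arbitrary functions $u_0,\dots,u_n$ of the trajectory $(t,x)$ with values in $[-1,1]$. Index $0$ denotes the principal. All primitives are known.

**Strategies.** A strategy $\sigma$ of agent $i$ draws $r_{i,\tau}$ given $(t_i^{\le\tau},r_i^{<\tau},x^{<\tau})$. Mechanisms and strategies may keep secret random states. By Kuhn's theorem, these have equivalent descriptions of the form above. We write $\mathbb E_M$ for expectation under truthful reporting, and set $U_j(M)=\mathbb E_M[u_j]$. Agent $i$'s payoff when she alone deviates to $\sigma$ is $U_i(\sigma;M)$.

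### 2.2 The Design Problem and the Planning Oracle

**Objective.** Violations of dynamic incentive compatibility (DIC) and dynamic individual rationality (DIR) are measured by
$$\varphi_i(M)=\max_\sigma U_i(\sigma;M)-U_i(M),\qquad \psi_i(M)=\max_\rho\ \mathbb E_M[-\rho(t_{i,1})\,u_i].$$
For ex-ante DIR, $\rho$ ranges over constants in $[0,1]$. For interim DIR, it ranges over all maps $\mathcal T_i\to[0,1]$. Our results hold for either choice. For $\beta\ge1$, let
$$\Delta(M)=\sum_{i=1}^n\big(\varphi_i(M)+\psi_i(M)\big),\qquad V_\beta(M)=U_0(M)-\beta\Delta(M),\qquad V_\beta^*=\max_M V_\beta(M).$$
With ex-ante DIR, $-V_\beta$ is the penalty objective of [23] with equal weights. When some mechanism has $\Delta(M)=0$, let $\mathrm{OPT}$ be the largest $U_0(M)$ among such mechanisms. By the revelation principle [18], indirect mechanisms do no better.

**Planning oracle.** Consider a finite POMDP $\mathcal P$ with at most $T$ decisions and at most $A$ actions per decision. A policy $\pi$ specifies an action distribution at every observed history $h$. A reward $G$ is a function of the whole trajectory, including its hidden variables. Let
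$$H(\pi)=\mathbb E^\pi\Big[-\sum_\tau\ln\pi(a_\tau\mid h_\tau)\Big]\in[0,T\ln A].$$
The call $\mathrm{Plan}(\mathcal P,G,\delta)$ returns any policy that maximizes $\mathbb E^\pi[G]+H(\pi)$ to within $\delta$.

This is an ex-ante guarantee, so the policy may be arbitrarily bad at unlikely histories. In all our calls, $|G|$ and $1/\delta$ are polynomially bounded. An unregularized planner gives the same call count (Remark 1).

We use two main POMDPs. In $\mathcal P_0$, the principal chooses outcomes and all agents are truthful, so its policies are mechanisms. In $\mathcal P_i(M)$, agent $i$ chooses reports against $M$ and the other agents are truthful.

## 3 Covert Deviations and Guarded Mechanisms

Ordinarily a new deviation changes the principal's environment, and a new mechanism changes the agent's. This section identifies deviations and mechanism changes that can be represented as changes of *reward* alone.

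### 3.1 Principal-Side Representation: Deviations as Rewards

Fix an agent $i$, and write $r$ for her own report sequence. Freeze the outcome sequence at $x$. Her types then have law
$$F_i(t_i\|x)=\prod_\tau F_i(t_{i,\tau}\mid t_i^{<\tau},x^{<\tau}).$$
Let $\sigma(r\|t_i,x)$ be the probability that $\sigma$ outputs $r$ when fed $t_i$ and $x$. Her *report law* is
$$Q^\sigma(r\|x)=\sum_{t_i}F_i(t_i\|x)\,\sigma(r\|t_i,x).$$
We use the same notation for prefixes. The probability of a prefix of length $\tau$ depends on $x$ only through $x^{<\tau}$.

A strategy $\sigma$ is **$C$-covert** if $Q^\sigma(r\|x)\le C\,F_i(r\|x)$ for all $r$ and $x$. Mixtures of $C$-covert strategies are $C$-covert. For such a strategy define, with $0/0=0$,
$$w^\sigma(r,t_{-i},x)=\frac{\sum_{t_i}F_i(t_i\|x)\,\sigma(r\|t_i,x)\,u_i(t_i,t_{-i},x)}{F_i(r\|x)}.\tag{1}$$
We regard $w^\sigma$ as a reward in $\mathcal P_0$, where $r$ is agent $i$'s truthful report sequence.

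**Lemma 1.** *If $\sigma$ is $C$-covert, then $|w^\sigma|\le C$, and $U_i(\sigma;M)=\mathbb E_M[w^\sigma]$ for every mechanism $M$.*

### 3.2 Agent-Side Representation: Tests as Rewards

A *test* for agent $i$ is an alarm time $\theta(r,x)\in\{1,\dots,T,\infty\}$ such that the event $\{\theta=\tau\}$ is determined by $(r^{\le\tau},x^{<\tau})$. Its *filter* outputs $s_\tau=r_\tau$ for $\tau<\theta$. For $\tau\ge\theta$, it ignores the agent and outputs a fresh draw $s_\tau\sim F_i(\cdot\mid s^{<\tau},x^{<\tau})$.

Let $M^\theta$ be the mechanism that filters agent $i$'s reports before passing them to $M$. Let $\sigma^\theta$ be the strategy that runs $\sigma$ and filters its own reports.

**Lemma 2.** *For every $M$ and $\theta$, there is a reward $g^\theta$ in $\mathcal P_i(M)$, with values in $[-1,1]$, such that for every $\sigma$,*
$$\mathbb E^\sigma[g^\theta]=U_i(\sigma;M^\theta)=U_i(\sigma^\theta;M).$$

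For a threshold $L\ge1$, the *likelihood-ratio test against $\sigma$* is
$$\theta_\sigma=\min\{\tau: Q^\sigma(r^{\le\tau}\|x)>L\,F_i(r^{\le\tau}\|x)\}.\tag{2}$$

**Lemma 3.** *(a) A truthful agent triggers $\theta_\sigma$ with probability at most $1/L$, whatever the mechanism and the other agents do. (b) The strategy $\sigma^{\theta_\sigma}$ is $(T+1)L$-covert.*

## 4 Computational Framework and Global Convergence

Our algorithm has two nested loops, and both use the same learner. In round $k$, the learner $\mathrm{Learn}(\mathcal P,B,\zeta)$ plays
$$\pi_k=\mathrm{Plan}\Big(\mathcal P,\ \frac{\zeta}{B}\sum_{j<k}g_j,\ \frac{\zeta^2}{2}\Big).$$
It then receives a reward $g_k$ with values in $[-B,B]$, which may depend on $\pi_k$.

**Lemma 4.** *If $N\ge2T\ln A/\zeta^2$, then every policy $\pi$ satisfies*
$$\frac1N\sum_{k=1}^N\big(\mathbb E^\pi[g_k]-\mathbb E^{\pi_k}[g_k]\big)\le2B\zeta.$$
*For $N\ge T^2\ln A/(2\zeta^2)$, the same bound holds for the softmax natural policy gradient update*
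$$\pi_{k+1}(a\mid h)\propto\pi_k(a\mid h)\exp\!\Big(\tfrac{2\zeta}{BT}\,\mathbb E^{\pi_k}[g_k\mid h,a]\Big),$$
*started from the uniform policy.*

### 4.1 Principal-Side Optimization

Fix $L\ge1$ and accuracies $\zeta,\xi\in(0,1)$, and set
$$C=(T+1)L,\quad B=1+\beta n(C+2),\quad J=\Big\lceil\frac{2T\ln m}{\zeta^2}\Big\rceil,\quad K=\Big\lceil\frac{2T\ln|\mathcal X|}{\xi^2}\Big\rceil.$$

The outer loop (Algorithm 1, Appendix B) runs the learner in $\mathcal P_0$ for $K$ rounds. In each round it guards the current mechanism and obtains one covert deviation per agent. It converts these deviations into the next reward using (1). The output is a secret uniform mixture of the guarded mechanisms.

**Theorem 4.1.** *[Global optimality] The output $\widehat M$ of Algorithm 1 satisfies*
$$V_\beta^*-V_\beta(\widehat M)\le\underbrace{2B\xi}_{\text{principal-side regret}}+\underbrace{3\beta n\zeta}_{\text{agent-side error}}+\underbrace{8\beta n^2/L}_{\text{false alarms}}.\tag{3}$$
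*For $\varepsilon\in(0,1)$, take $L=24\beta n^2/\varepsilon$, $\zeta=\varepsilon/(9\beta n)$, and $\xi=\varepsilon/(6B)$. Then $V_\beta(\widehat M)\ge V^*_\beta-\varepsilon$, and the number of oracle calls is*
$$K\big(1+n(J+1)\big)=O\big(T^4n^9(\beta/\varepsilon)^6\log m\,\log|\mathcal X|\big).$$

The threshold $L$ trades the first term of (3) against the third. A higher threshold disturbs truthful agents less often but enlarges the principal's rewards. By Lemma 4, exact natural policy gradient steps can replace the planner, at the cost of a factor $O(T)$ in the length of each loop.

**Corollary 1.** *If a DIC and DIR mechanism exists, then $\mathrm{poly}(n,T,\log m,\log|\mathcal X|,1/\varepsilon)$ oracle calls yield a mechanism with $U_0(\widehat M)\ge\mathrm{OPT}-\varepsilon$ and $\Delta(\widehat M)\le\varepsilon$.*

Infinite discounted horizons follow by truncation. Suppose payoffs are $\gamma$-discounted averages of stage payoffs in $[-1,1]$. Truncating at $T$ then changes $V_\beta$ by at most $(1+3\beta n)\gamma^T$ for every mechanism.

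### 4.2 Agent-Side Guards

The inner loop (Algorithm 2, Appendix B) runs the learner in $\mathcal P_i(M)$ for $J$ rounds. It answers each strategy with the likelihood-ratio test against that strategy. The guarded mechanism secretly selects one of the $J$ tests for each agent.

**Theorem 4.2.** *[Only covert deviations matter] Given any mechanism $M$, Algorithm 2 makes $nJ$ oracle calls. It returns a mechanism $M'$ and $C$-covert strategies $\bar\sigma_1,\dots,\bar\sigma_n$ with the following properties.*

*(a) Under truthful reporting, the laws of $(t,x)$ under $M'$ and $M$ are within total variation distance $n/L$.*

*(b) For every agent $i$ and every strategy $\sigma$, covert or not,*
$$U_i(\sigma;M')\le U_i(\bar\sigma_i;M)+2\zeta+2n/L.$$

The mechanism $M$ may reward exponentially many different conspicuous lies. The theorem says that one test, drawn from a list of polynomial length, defends against all of them. No fine or punishing outcome is needed.

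### 4.3 Implementation in Markov Environments

Call the environment *Markov* if, as in [23], $F_i$ depends on past types only through the latest one, and $u_i=\sum_\tau u_{i,\tau}(t_{i,\tau},x^{\le\tau})$ for $i\ge1$. In such environments the work between oracle calls is also polynomial.

**Proposition 1.** *In a Markov environment, every call in Algorithm 2 has an exact solution that depends on the agent's true types only through the current one. Suppose the oracle's answers have this form. Then each submitted POMDP can be simulated, with an unbiased reward sample, using $\mathrm{poly}(n,T,m,\log|\mathcal X|,\beta,1/\varepsilon)$ arithmetic operations and queries to the primitives and returned policies. The same bound holds for running $\widehat M$.*

## 5 Complexity and the Role of Independence

In a *succinct environment*, types and outcomes are bit strings, and $n$ and $T$ are given in unary. Boolean circuits compute the payoffs from $(t,x)$. They also compute each type from the past outcomes and a hidden uniform seed. Types are *independent* if every agent has her own seed, which gives an instance of Section 2.1. They are *correlated* if the agents may share a seed.

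An instance of **Gap-DMD** consists of a succinct environment, a target $v\in[-1,1]$, and $\varepsilon\in(0,1)$ with $1/\varepsilon$ in unary. The task is to distinguish two cases:

- **Yes:** some mechanism has $\Delta(M)=0$ and $U_0(M)\ge v$.
- **No:** every mechanism with $\Delta(M)\le\varepsilon$ has $U_0(M)<v-\varepsilon$.

**Theorem 5.1.** *[Independent types] Gap-DMD with independent types is PSPACE-complete.*

**Theorem 5.2.** *[Correlated types] Gap-DMD with correlated types is EXP-complete. Hardness holds with two agents whose payoffs depend only on their own types and the outcomes.*

The proof of Theorem 5.1 applies to any algorithm that makes polynomially many planning calls, provided its POMDPs and its estimate of $V^*_\beta$ are computable in polynomial space from earlier answers. Unless PSPACE = EXP, no such algorithm handles correlated types. In particular, Theorem 4.1 cannot be obtained by applying a generic solver of this kind to the zero-sum formulation of [19], because that formulation also covers correlated types.

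## 6 Conclusion

With independent types, approximately optimal DMD reduces to single-agent planning, and the reduction competes with all mechanisms. With correlated types, such a reduction would collapse EXP to PSPACE. Two questions remain open. The first is the true number of planning calls required. The second is whether correlated environments remain EXP-hard for constant $\varepsilon$, since our construction uses an inverse-polynomial gap.

## A Additional Related Work

**Automated mechanism design.** Cai, Daskalakis, and Weinberg [2] reduce static revenue maximization to an optimization problem without incentives, at a cost polynomial in the number of types. In a dynamic problem the corresponding quantity is the number of type histories. Reinforcement learning has been applied to restricted dynamic classes, including VCG mechanisms [11] and affine maximizers [3]. The Lagrangian view behind our outer loop appears in [19].

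**Undetectable deviations.** Deviations that preserve the report law are central to linked decisions [9], dynamic sender–receiver games [14], and implementation with transfers [13]. Escobar and Toikka [4] replace an agent's reports with simulated ones after a failed test, and we borrow that device. These works rely on long repetition or on money. Our tests are learned for the mechanism at hand and apply to a single play of an arbitrary environment.

**Online learning and complexity.** Lemma 4 is standard and is proved only for completeness. It combines multiplicative weights [7], maximum causal entropy [24], and the analysis of [5, 1]. The benefit of facing an adversary with bounded density is the theme of smoothed online learning [8]. Deriving PSPACE bounds from short multiplicative-weights computations follows [10]. The chain of levels in Theorem 5.2 adapts the information structure of the electronic mail game [15].

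**Positioning.** To our knowledge, the guard theorem, the resulting reduction with polynomial dependence on the horizon, and the separation between independent and correlated types are new.

## B Omitted Algorithms

**Algorithm 1: Global design.** Start $\mathrm{Learn}(\mathcal P_0,B,\xi)$. For $k=1,\dots,K$:

1. Let $M_k$ be the learner's next policy.
2. Run Algorithm 2 on $M_k$ to obtain $M_k'$ and $\bar\sigma_{1k},\dots,\bar\sigma_{nk}$.
3. For each $i$, find $\rho_{ik}$ with $\mathbb E_{M_k}[-\rho_{ik}u_i]\ge\psi_i(M_k)-\zeta$.
4. Give the learner the reward
$$g_k=u_0-\beta\sum_{i=1}^n\big(w^{\bar\sigma_{ik}}-u_i-\rho_{ik}u_i\big).$$

Return the mechanism $\widehat M$ that secretly draws $k$ uniformly and runs $M'_k$.

Step 3 is a POMDP with one binary decision, between rewards $-u_i$ and $0$. In the interim case, the decision is made after observing $t_{i,1}$. One call with rewards scaled by $2/\zeta$ and $\delta=1$ has error at most $(1+\ln2)\zeta/2<\zeta$. In the policy gradient variant, exact evaluation solves this step directly.

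**Algorithm 2: Guard.** For each agent $i$, start $\mathrm{Learn}(\mathcal P_i(M),1,\zeta)$. For $j=1,\dots,J$:

1. Let $\sigma_{ij}$ be the learner's next policy.
2. Let $\theta_{ij}$ be the test (2) against $\sigma_{ij}$.
3. Give the learner the reward $g^{\theta_{ij}}$ from Lemma 2.

Let $\bar\sigma_i$ be the uniform mixture over $j$ of the strategies $\sigma_{ij}^{\theta_{ij}}$. Let $M'$ secretly draw independent uniform indices $j_1,\dots,j_n$, filter each agent $i$ with $\theta_{ij_i}$, and run $M$ on the filtered reports. Return $M'$ and $\bar\sigma_1,\dots,\bar\sigma_n$.

## C Omitted Results and Proofs

### C.1 Representations

**Proof of Lemma 1.** The numerator of (1) has absolute value at most $Q^\sigma(r\|x)\le CF_i(r\|x)$. Hence $|w^\sigma|\le C$, and the numerator vanishes whenever the denominator does.

Let $M(x\|r,t_{-i})$ be the probability that $M$ outputs $x$ when fed these reports. Let $F_{-i}=\prod_{j\ne i}F_j$. By independence and the chain rule, the trajectory $(t_i,r,t_{-i},x)$ has probability
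$$F_i(t_i\|x)\,\sigma(r\|t_i,x)\,F_{-i}(t_{-i}\|x)\,M(x\|r,t_{-i}).\tag{4}$$
Multiplying by $u_i$ and summing first over $t_i$ gives
$$U_i(\sigma;M)=\sum_{r,t_{-i},x}F_i(r\|x)\,F_{-i}(t_{-i}\|x)\,M(x\|r,t_{-i})\,w^\sigma(r,t_{-i},x)=\mathbb E_M[w^\sigma].\qquad\square$$

**Proof of Lemma 2.** The filter uses only agent $i$'s reports, public outcomes, and fresh randomness. The process is therefore the same whether the agent or the mechanism runs it. This gives the second equality.

For the first, let $c_\tau(t^{\le\tau},r^{<\tau},x^{<\tau})$ be the expected value of $u_i$ when play resumes from this history under $M$, with agent $i$'s reports simulated from period $\tau$ onward. This function does not depend on $\sigma$. Define
$$g^\theta=\mathbf 1[\theta=\infty]\,u_i+\sum_{\tau=1}^T\mathbf 1[\theta=\tau]\,c_\tau.$$
Play against $M$ and play against $M^\theta$ coincide up to and including the report that triggers the alarm. If the alarm sounds in period $\tau$, the conditional expected payoff against $M^\theta$ is $c_\tau$. Hence $\mathbb E^\sigma[g^\theta]=U_i(\sigma;M^\theta)$. $\square$

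**Proof of Lemma 3.** (a) Let $Z_0=1$ and
$$Z_\tau=Q^\sigma(t_i^{\le\tau}\|x)\big/F_i(t_i^{\le\tau}\|x).$$
The denominator is positive almost surely. Given all play through period $\tau$, the next type has law $F_i(\cdot\mid t_i^{\le\tau},x^{\le\tau})$. Summing over its support,
$$\mathbb E[Z_{\tau+1}\mid\text{play through }\tau]\le\frac{\sum_{a\in\mathcal T_i}Q^\sigma((t_i^{\le\tau},a)\|x)}{F_i(t_i^{\le\tau}\|x)}=Z_\tau.$$
So $Z$ is a nonnegative supermartingale. Ville's maximal inequality gives $\Pr[\max_\tau Z_\tau>L]\le1/L$.

(b) Freeze $x$, fix an output sequence $s$, and write $\theta=\theta_\sigma$. The probability of outputting $s$ with no alarm is
$$\mathbf 1[\theta(s,x)=\infty]\,Q^\sigma(s\|x)\le LF_i(s\|x).$$
To output $s$ with an alarm in period $\tau$, the strategy must first produce $s^{<\tau}$ without an alarm. The filter must then draw $s_\tau,\dots,s_T$. This has probability at most
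$$\mathbf 1[\theta(s,x)\ge\tau]\;Q^\sigma(s^{<\tau}\|x)\prod_{\tau'\ge\tau}F_i(s_{\tau'}\mid s^{<\tau'},x^{<\tau'})\le LF_i(s\|x).$$
Summing the $T+1$ cases proves the claim. $\square$

### C.2 The Learner

**Proof of Lemma 4.** Given the observed history, the law of the hidden variables does not depend on the policy. For a reward $G$, define a function $W$ on reachable histories by backward induction. At complete histories let $W(h)=\mathbb E[G\mid h]$. At earlier ones, with $h'$ denoting the next history, let
$$W(h,a)=\mathbb E[W(h')\mid h,a],\qquad W(h)=\ln\sum_ae^{W(h,a)},\qquad\pi^*(a\mid h)=e^{W(h,a)-W(h)}.\tag{5}$$
Put $\Phi=\mathbb E[W(h_1)]$. Telescoping gives $\mathbb E^\pi[G]=\Phi+\mathbb E^\pi\sum_\tau\ln\pi^*(a_\tau\mid h_\tau)$. Writing $P^\pi$ for the trajectory law, we obtain
$$\mathbb E^\pi[G]+H(\pi)=\Phi-\mathrm{KL}(P^\pi\,\|\,P^{\pi^*}).\tag{6}$$

Let $\eta=\zeta/B$, and let $\Phi_k$ and $\pi_k^*$ correspond to the reward $\eta\sum_{j<k}g_j$. By (6), the Gibbs variational inequality, and Hoeffding's lemma,
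$$\Phi_{k+1}-\Phi_k=\max_\pi\Big\{\eta\,\mathbb E^\pi[g_k]-\mathrm{KL}(P^\pi\|P^{\pi_k^*})\Big\}\le\ln\mathbb E^{\pi_k^*}[e^{\eta g_k}]\le\eta\,\mathbb E^{\pi_k^*}[g_k]+\frac{\zeta^2}2.$$
The oracle guarantee and (6) give $\mathrm{KL}(P^{\pi_k}\|P^{\pi^*_k})\le\zeta^2/2$. By Pinsker's inequality, these laws are within total variation distance $\zeta/2$. Hence $\eta\,\mathbb E^{\pi^*_k}[g_k]\le\eta\,\mathbb E^{\pi_k}[g_k]+\zeta^2$.

Since $\Phi_1\le T\ln A\le N\zeta^2/2$, every $\pi$ satisfies
$$\eta\sum_k\mathbb E^\pi[g_k]\le\Phi_{N+1}\le\eta\sum_k\mathbb E^{\pi_k}[g_k]+2N\zeta^2.$$
Dividing by $\eta N$ proves the first claim.

For the second claim, the performance difference identity gives
$$\mathbb E^\pi[g_k]-\mathbb E^{\pi_k}[g_k]=\mathbb E^\pi\sum_\tau\sum_a\big(\pi(a\mid h_\tau)-\pi_k(a\mid h_\tau)\big)\,\mathbb E^{\pi_k}[g_k\mid h_\tau,a].$$
The outer law does not depend on $k$. At each reachable history, the update is multiplicative weights with rate $\eta'=2\zeta/(BT)$. Its regret is at most $\ln A/\eta'+\eta'NB^2/2\le2NB\zeta/T$. Summing over the $T$ periods completes the proof. $\square$

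**Remark 1** (Unregularized planners). The entropy term can be produced by logit shocks [16]. Before each decision, reveal independent mean-zero, unit-scale Gumbel variables $(\nu_a)_a$, and add the chosen action's shock to the reward.

A policy for this problem induces a policy $\pi$ for $\mathcal P$ by averaging over the shocks, conditionally on the observed history. The chosen action $a$ satisfies
$$\mathbb E[\nu_a+\ln\pi(a\mid h)\mid h]\le\mathbb E\max_b\big(\nu_b+\ln\pi(b\mid h)\big)=0.$$
The expected total shock is thus at most $H(\pi)$. Equality holds for the rule that picks the maximizer, and that rule induces $\pi$. So a $\delta$-optimal policy for the shocked problem induces a valid answer to $\mathrm{Plan}(\mathcal P,G,\delta)$. This preserves the number of calls. Proposition 1 additionally needs access to the induced action probabilities.

### C.3 Guards and Global Optimality

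**Proof of Theorem 4.2.** Each $\bar\sigma_i$ is a mixture of strategies that are $C$-covert by Lemma 3(b).

(a) Couple truthful play under $M'$ and $M$ so that the two agree until the first alarm. By Lemma 3(a), an alarm occurs with probability at most $n/L$.

(b) Let $M^{(i)}$ be $M'$ with every filter except agent $i$'s removed. For every $\sigma$, Lemmas 2 and 4 give
$$\begin{aligned}U_i(\sigma;M^{(i)})&=\frac1J\sum_j\mathbb E^{\sigma}[g^{\theta_{ij}}]\le\frac1J\sum_j\mathbb E^{\sigma_{ij}}[g^{\theta_{ij}}]+2\zeta\\&=\frac1J\sum_jU_i(\sigma_{ij}^{\theta_{ij}};M)+2\zeta=U_i(\bar\sigma_i;M)+2\zeta.\end{aligned}$$
When agent $i$ uses $\sigma$, play under $M'$ and $M^{(i)}$ agrees until another agent triggers an alarm. Those agents are truthful, so this has probability at most $n/L$ by Lemma 3(a). Since $|u_i|\le1$, the two payoffs differ by at most $2n/L$. $\square$

**Proof of Theorem 4.1.** By Lemma 1, $|g_k|\le B$, and for every mechanism $M$,
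$$\mathbb E_M[g_k]=U_0(M)-\beta\sum_i\Big(U_i(\bar\sigma_{ik};M)-U_i(M)+\mathbb E_M[-\rho_{ik}u_i]\Big).\tag{7}$$
Let $\hat v=\frac1K\sum_k\mathbb E_{M_k}[g_k]$.

**Step 1: The rewards bound the objective from above.** Each $\bar\sigma_{ik}$ and $\rho_{ik}$ is feasible in the maximum defining $\varphi_i$ or $\psi_i$. So (7) gives $\mathbb E_M[g_k]\ge V_\beta(M)$ for every $M$. Applying Lemma 4 with a maximizer of $V_\beta$ as comparator,
$$\hat v\ge V^*_\beta-2B\xi.\tag{8}$$

**Step 2: Guarding nearly attains the bound.** Theorem 4.2 and the choice of $\rho_{ik}$ give
$$\begin{aligned}U_0(M'_k)&\ge U_0(M_k)-2n/L,\\ \varphi_i(M'_k)&\le U_i(\bar\sigma_{ik};M_k)-U_i(M_k)+2\zeta+4n/L,\\ \psi_i(M'_k)&\le\mathbb E_{M_k}[-\rho_{ik}u_i]+\zeta+2n/L.\end{aligned}$$
Combining these with (7) and using $\beta\ge1$,
$$V_\beta(M'_k)\ge\mathbb E_{M_k}[g_k]-3\beta n\zeta-8\beta n^2/L.$$

**Step 3: Mix.** For fixed strategies, expectations are linear under secret mixtures of mechanisms. Each $\varphi_i$ and $\psi_i$ is a maximum of such linear functions, so $V_\beta$ is concave. Therefore
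$$V^*_\beta\ge V_\beta(\widehat M)\ge\hat v-3\beta n\zeta-8\beta n^2/L.\tag{9}$$
Together, (8) and (9) prove (3).

With the stated parameters, each term of (3) equals $\varepsilon/3$. Moreover $B=O(T\beta^2n^3/\varepsilon)$, so
$$K=O\big(T^3\beta^4n^6\varepsilon^{-4}\log|\mathcal X|\big),\qquad J=O\big(T\beta^2n^2\varepsilon^{-2}\log m\big).$$
This gives the call count. $\square$

**Proof of Corollary 1.** Take $\beta=3/\varepsilon$. Since $V_\beta^*\ge\mathrm{OPT}$, we have $U_0(\widehat M)-\beta\Delta(\widehat M)\ge\mathrm{OPT}-\varepsilon$. The payoff bound follows from $\Delta\ge0$. Payoffs lie in $[-1,1]$, so $\Delta(\widehat M)\le(2+\varepsilon)/\beta\le\varepsilon$. $\square$

**Proof of Proposition 1.** In a Markov environment,
$$g^\theta=\sum_\tau\big(\mathbf 1[\theta>\tau]\,u_{i,\tau}+\mathbf 1[\theta=\tau]\,c'_\tau\big),$$
where $c'_\tau$ is the expected payoff from period $\tau$ onward under simulated reports. The period-$\tau$ summand involves agent $i$'s true types only through $t_{i,\tau}$. By (4), her posterior over the other agents' type histories depends only on $(r^{<\tau},x^{<\tau})$.

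Thus $(t_{i,\tau},r^{<\tau},x^{<\tau})$ is a sufficient statistic. In (5), rewards already accrued shift $W(h,a)$ and $W(h)$ equally, so $\pi^*$ depends only on this statistic.

For a strategy of this form, $Q^\sigma(r^{\le\tau}\|x)=\sum_a\alpha_\tau(a)$, where
$$\alpha_\tau(a)=\sigma(r_\tau\mid a,r^{<\tau},x^{<\tau})\sum_{a'}\alpha_{\tau-1}(a')\,F_i(a\mid a',x^{<\tau}).$$
For $\tau=1$, the sum is replaced by the initial type distribution. This recursion evaluates the tests, and so it suffices to run $\widehat M$. An unbiased sample of $g^\theta$ comes from branching a rollout at the alarm.

It remains to evaluate (1) for $\sigma^\theta$. Freeze the filtered reports and the outcomes. The process is then a hidden Markov model with at most $2m$ states: the true type, and a bit recording whether the alarm has sounded. Before the alarm, the unfiltered history equals the frozen one, so each transition is computable by enumerating the possible reports. The forward recursion, carrying accumulated payoff along with probability, gives the numerator of (1). Averaging over the $J$ mixture components gives $w^{\bar\sigma_i}$. $\square$

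### C.4 Independent Types

**Proof of Theorem 5.1.** *Hardness.* Take an interactive proof, with completeness $2/3$ and soundness $1/3$, for a PSPACE-complete language [17]. Use one agent with $u_1=0$. Her types are the verifier's messages and final verdict. The outcomes are the prover's messages, and $u_0$ indicates acceptance. Every mechanism has $\Delta=0$, so $v=2/3$ and $\varepsilon=1/4$ give the reduction.

*Membership.* Take $\beta=3/\varepsilon$. In the Yes case, $V_\beta^*\ge v$. In the No case, $V_\beta^*\le v-\varepsilon$, because $\Delta(M)>\varepsilon$ implies $V_\beta(M)<-2$. Run Algorithm 1 with accuracy $\varepsilon/2$. By (8) and (9),
$$V_\beta^*-\varepsilon/6\le\hat v\le V_\beta^*+\varepsilon/3.$$
It therefore suffices to approximate $\hat v$ within $\varepsilon/8$.

The algorithm makes polynomially many calls, since $\log m$ and $\log|\mathcal X|$ are polynomial. Represent each answer as an exponentially large table of action probabilities, rounded to a fixed polynomial number of bits. Assign the rounding remainder to the first action. We claim that any entry is computable in polynomial workspace, given query access to the earlier tables.

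First, $F_i(\cdot\|x)$ is obtained by counting seeds. The kernels are ratios of such counts, and we take them to be uniform after impossible histories. The values $Q^\sigma$ and the probabilities of partial trajectories are exponential sums of dyadic numbers of polynomial length. They can be computed exactly by enumeration, so the tests are evaluated exactly.

Next, $c_\tau$ and $w^\sigma$ are exponential sums of products and ratios of these quantities. They can be computed to additive error $2^{-p}$ for any polynomial $p$.

Finally, recursion (5) has depth $O(T)$. Its operations, conditional expectation and log-sum-exp, are nonexpansive in the maximum norm. Depth-first evaluation therefore gives $\pi^*$ to any polynomial number of bits. By (6), sufficiently fine rounding is a valid oracle answer. This proves the claim.

Instead of storing the tables, recompute each entry whenever it is queried. The recursion depth is at most the number of calls, and each level uses polynomial space. One further enumeration computes $\hat v$. $\square$

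### C.5 Correlated Types

**Proof of Theorem 5.2.** For membership, write the mechanism in sequence form and dualize each agent's best-response program. This gives a linear program of exponential size for $\mathrm{OPT}$, as in [20].

For hardness, we use the following theorem of Feige and Kilian [6].

> For every language $\mathcal L\in\mathrm{EXP}$, there is a polynomial-time referee with private coins who exchanges private messages with two provers and then names a winner. If the input is in $\mathcal L$, prover 2 has a strategy that wins with probability at least $3/4$ against every opponent. Otherwise prover 1 has such a strategy.

By splitting and padding rounds, we put the protocol in the following form. There are $R\ge3$ rounds, with $R$ odd. In round $\tau$, the referee computes questions $q_{1,\tau},q_{2,\tau}$ from its coins and the earlier answers. It then receives bits $a_{1,\tau},a_{2,\tau}$. In round 1, the questions are empty and the answers are ignored.

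Set $v=1$ and $\varepsilon=1/(20(R+1))$. Choose $\kappa=O(\log R)$ with $4R2^{-\kappa}\le\varepsilon$.

**Step 1: The environment.** The mechanism will act as prover 2. Agent 1, by misreporting, will act as prover 1.

The common seed contains the referee's coins and a uniform *state* $\ell\in\{0,\dots,R\}$. We pad so that $R+1$ is a power of two. For each round, the seed also contains a uniform pad $p_\tau\in\{0,1\}$ and uniform passwords $y^0_\tau,y^1_\tau\in\{0,1\}^\kappa$. All these components are independent. Agent 1's *level* $\lambda_1$ is the odd element of $\{\ell,\ell+1\}$, and agent 2's level $\lambda_2$ is the even element.

Let $\tilde q_{i,\tau}=q_{i,\tau}$ if $\tau\le\lambda_i$, and let it be empty otherwise. In period $\tau\le R$, the types and outcome are
$$t_{1,\tau}=(\lambda_1,\tilde q_{1,\tau},y_\tau^0,y^1_\tau),\qquad t_{2,\tau}=(\lambda_2,\tilde q_{2,\tau},p_\tau),\qquad x_\tau=(e_\tau,y_\tau)\in\{0,1\}\times\{0,1\}^\kappa.$$
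The referee receives
$$a_{1,\tau}=\mathbf 1[y_\tau=y^1_\tau\ne y^0_\tau],\qquad a_{2,\tau}=e_\tau\oplus p_\tau.$$
Call the play *spoiled* if $y_\tau\notin\{y_\tau^0,y_\tau^1\}$ for some $\tau$. Let $S=a_{1,1}/2$ if prover 1 wins, and $S=-a_{1,1}/2$ otherwise.

The principal's payoff is $u_0=\mathbf 1[y_\tau=y_\tau^0\text{ for all }\tau\le R]$. Agent 2's payoff is $0$. Agent 1's payoff is given by the table.

| State | Spoiled | Not spoiled |
|---|---|---|
| $\ell$ even | $-1$ | $0$ |
| $\ell$ odd, $\ell<R$ | $+1$ | $0$ |
| $\ell=R$ | $+1/2$ | $S$ |

In a final period $T=R+1$, whose outcome is irrelevant, agent 1's type is this payoff. Each agent's payoff is thus a function of her own types.

**Step 2: Completeness.** Suppose prover 2 has a winning strategy. Let the mechanism post, as $y_\tau$, the first password that agent 1 reports. Let it choose $a_{2,\tau}$ by the winning strategy for $\tau\le\lambda_2$, using agent 2's reports, and choose $0$ afterward. It posts $e_\tau=a_{2,\tau}\oplus p_\tau$.

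Truthful play always gives $u_0=1$ and $u_1=u_2=0$. So DIR holds, and agent 2 cannot gain by deviating.

Fix any strategy of agent 1, and compare states $2j$ and $2j+1$. Her level is $2j+1$ in both. Her questions depend on prover 2's answers only through round $2j$, and in both states these follow the winning strategy. The bits $e_\tau$ are uniform and independent because of the pads. Her view through period $R$ therefore has the same law in the two states. This view determines whether play is spoiled, so the two spoiling probabilities are equal.

If $2j+1<R$, her expected payoffs in the two states cancel. For the last pair, let $z$ be the common spoiling probability. State $R-1$ gives her $-z$. In state $R$ we have $u_1\le S+\mathbf 1[\text{spoiled}]$.

In state $R$, prover 2 follows the winning strategy throughout. The answers $a_{1,\tau}$ are generated from prover 1's questions and independent randomness. They thus form a valid strategy for prover 1, and this remains true conditionally on $a_{1,1}=1$. Hence $\mathbb E[S\mid\ell=R]\le0$, and state $R$ gives her at most $z$.

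No deviation has positive expected payoff, so the instance is a Yes instance.

**Step 3: Soundness.** Suppose prover 1 has a winning strategy, and let $M$ satisfy $U_0(M)\ge1-\varepsilon$. Since $u_0=1$ implies $u_1=0$, we have $U_1(M)\le\varepsilon$.

Consider the following deviation $\sigma$. Agent 1 sets $b_1=1$. She chooses $b_\tau$ by prover 1's winning strategy for $2\le\tau\le\lambda_1$, with that strategy extended arbitrarily to all question sequences. She sets $b_\tau=0$ afterward. In period $\tau\le R$, she reports level $1$, an empty question, and the password pair $(y_\tau^{b_\tau},\text{a fresh uniform string})$.

We analyze an idealized experiment in which the reported passwords are fresh uniform strings. If the mechanism posts the first one, the referee receives $b_\tau$. Otherwise play is spoiled and the referee receives $0$.

The real and idealized experiments can be coupled to agree unless some unused password $y_\tau^{1-b_\tau}$ equals $y_\tau^{b_\tau}$ or $y_\tau$. The unused password is independent of both, so this has probability at most $2R2^{-\kappa}$. Agent 1's expected payoffs in the two experiments therefore differ by at most $\varepsilon$.

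In the idealized experiment, the mechanism's view determines whether play is spoiled. We divide the states into three groups.

- *State $0$.* The mechanism's view through period $R$ has the same law as under truthful play in state $0$. Under truthful play, failing to post the first password gives $u_0=0$. The spoiling probability is thus at most $(R+1)\varepsilon$, and agent 1 receives at least $-(R+1)\varepsilon$.

- *States $2j-1$ and $2j$, for $1\le j\le(R-1)/2$.* Agent 2's level is $2j$ in both. Her questions depend only on answers through round $2j-1$. In those rounds, agent 1 sees her real questions and follows the same rule in both states. Agent 1's reports carry no information. So the mechanism's view has the same law in the two states, and agent 1's expected payoffs cancel.

- *State $R$.* Consider the prover 2 that runs $M$ on its questions, generating the pads and agent 1's uninformative reports by itself. Until play is spoiled, the experiment coincides with the game between this prover and prover 1's winning strategy. Spoiling pays $1/2$, which is the most that finishing the game could pay. So agent 1 receives at least $\frac12(\frac34-\frac14)=\frac14$.

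Averaging over the states and accounting for the coupling error,
$$\varphi_1(M)\ge U_1(\sigma;M)-U_1(M)\ge\Big(\frac1{4(R+1)}-\varepsilon-\varepsilon\Big)-\varepsilon=2\varepsilon.$$
Every mechanism with $\Delta(M)\le\varepsilon$ therefore has $U_0(M)<1-\varepsilon$, and the instance is a No instance. $\square$
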